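# Monotone models of stochastic approximation: loss of strong completeness and of uniform consistency in dimension three

Claude

*Autonomous unpublished manuscript*

**1.** Let $W$ be a Wiener process in $R^k$. We study the procedure

$$X_t^x=x+\int_0^t\gamma_sR(s,X_s^x)\,ds+\int_0^t\gamma_s\sigma(s,X_s^x)\,dW_s \tag{1}$$

in $R^d$ as a function of the initial guess $x$. The gain $\gamma>0$, the regression function $R$ and the $(d\times k)$ matrix $\sigma$ are nonrandom and infinitely differentiable, with no restriction on their growth. The root to be estimated is $0$. As in [2], $R$ may depend on time. We write $|x|$ and $(x,y)$ for the Euclidean norm and scalar product, and $\|\sigma\|^2=\operatorname{tr}\sigma\sigma^*$.

Melnikov and Rodkina [1] proved a.s. convergence of such procedures, on the line without growth assumptions. They noted that their hypotheses resemble the monotonicity condition of Krylov and Rozovskii [3]. The global form of that condition is the case $\kappa=1$ of

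$$2\gamma_t\big(x-y,R(t,x)-R(t,y)\big)+\kappa\gamma_t^2\|\sigma(t,x)-\sigma(t,y)\|^2\le K|x-y|^2. \tag{2}$$

It gives a unique global solution for each fixed $x$.

In these results the exceptional null set depends on $x$. They therefore do not cover an initial guess computed from the same observations. Equation (1) is called *strongly complete* if $X_t^x$ has a modification continuous in $(t,x)\in[0,\infty)\times R^d$. We call it *uniformly consistent* if, in addition, $\sup_{|x|\le r}|X_t^x|\to0$ a.s. for every $r$. Does monotonicity imply strong completeness? When $K\le0$, does it turn consistency into uniform consistency?

We show that for the smooth equations (1) both answers are positive if and only if $d\le2$. The main result, Theorem 1, is an equation in $R^3$ with time-dependent coefficients that contracts exponentially in mean square and nevertheless explodes a.s. from a random initial point. For time-independent coefficients in $R^3$ we disprove uniform consistency (Section 4), but we leave strong completeness open.

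Kolmogorov's criterion gives strong completeness for $\kappa>d-1$; see Scheutzow and Schulze [6], and also [7], [8]. For smooth equations X.-M. Li [5] showed that it is enough to control hypersurfaces. Her argument works for $\kappa\ge1$, $\kappa>d-2$ (Theorem 2). Thus $d=3$, $\kappa=1$ is exactly the borderline case. Smooth equations that are not strongly complete were constructed by Li and Scheutzow [9] and by Chemnitz, Engel and Scheutzow [10]. Their examples are planar and do not satisfy (2).

Our construction uses a surface shaped like a drop, with one conical point. It carries a monotone random motion that preserves the mean square length of tangent vectors exactly. After a small neighbourhood of the conical point is removed, the drop can be moved slowly away from the root without violating (2). One exceptional trajectory avoids the shrinking hole and is carried to infinity.

**2.** We begin with the statement of the main result.

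**Theorem 1.** *Let $d\ge3$, $k=3$, $\gamma\equiv1$ and $\varepsilon>0$. There are nonrandom $C^\infty$ functions $R(t,x)$, $\sigma(t,x)$ on $[0,\infty)\times R^d$ with the following properties.*

(a) *$R(t,0)=0$, $\sigma(t,0)=0$, and* (2) *holds with $\kappa=1$, $K=-1$. In particular, for all fixed $x,y$ we have $\mathbf E|X_t^x-X_t^y|^2\le e^{-t}|x-y|^2$, and $X_t^x\to0$ a.s.*

(b) *For $t<1$ equation* (1) *generates a flow of diffeomorphisms $\Phi_t$ of $R^d$. There is a random point $x^*$, with $\mathbf P\{|x^*|<\varepsilon\}>1-\varepsilon$, such that $|\Phi_t(x^*)|\to\infty$ a.s. as $t\uparrow1$.*

(c) *Almost surely, for every $t\ge1$, $|X_t^x|\to\infty$ as $x\to x^*$ through points with rational coordinates.*

*Hence* (1) *is neither strongly complete nor uniformly consistent.*

The proof rests on three lemmas. The letter $H$ stands for positive constants that may change from line to line, and $e=(0,0,1)$. For a vector field $b$ and a matrix field $g$ put

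$$G(x,y)=2\big(x-y,b(x)-b(y)\big)+\|g(x)-g(y)\|^2.$$

This expression is convex in the pair $(b,g)$.

Let $0\le\nu\le1/2$ and write $W=(W^0,\bar W)$, where $\bar W$ is two-dimensional. Consider the linear equation in the plane

$$d\zeta_\tau=(\nu+\tfrac12)\zeta_\tau\,d\tau+\zeta_\tau\,dW^0_\tau+d\bar W_\tau. \tag{3}$$

In polar coordinates $(r,\varphi)$, with $\partial=r\,\partial/\partial r$, its generator $\mathcal L$ is given by

$$2\mathcal L=(1+r^{-2})\partial^2+r^{-2}\partial_\varphi^2+2\nu\partial .$$

Put

$$m=(1+r^2)^{-(1+\nu)/2},\qquad \rho=rm,\qquad C=\frac{1-\nu r^2}{1+r^2},\qquad S=\sqrt{1-C^2},$$

$$N=\nu+C,\qquad P=1-C,\qquad Q=1+C,\qquad \beta=\frac2{1+\nu},\qquad \delta=\frac{1-\nu}{1+\nu}.$$

Then

$$\begin{gathered}r^2=P/N,\qquad P+N=1+\nu,\qquad Q=\beta N+\delta P,\\ \partial\rho=C\rho,\qquad \partial m=-Pm,\qquad \partial C=-\beta NP.\end{gathered} \tag{4}$$

Define $z(r)$ by $\partial z=\rho S$, $z(0)=0$, and set

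$$F(\zeta)=(\rho\cos\varphi,\ \rho\sin\varphi,\ z),\qquad \Sigma=F(R^2).$$

The function $z$ is strictly increasing and is a smooth function of $r^2$. We have $\partial F=\rho T$ and $\partial_\varphi F=\rho U$, where

$$T=(C\cos\varphi,\ C\sin\varphi,\ S),\qquad U=(-\sin\varphi,\ \cos\varphi,\ 0).$$

So $F$ is a smooth conformal embedding, with $|DF(\zeta)v|=m|v|$. For $\nu=0$ the surface $\Sigma$ is Hamilton's cigar [11]. For $\nu>0$ it is bounded, and $r=\infty$ corresponds to the conical point.

By Itô's formula, $dF(\zeta_\tau)=b\,d\tau+g\,dW_\tau$. We regard $b=\mathcal LF$ and $g$ as smooth fields on $\Sigma$. The columns of $g$ are

$$\rho T,\qquad m(T\cos\varphi-U\sin\varphi),\qquad m(T\sin\varphi+U\cos\varphi). \tag{5}$$

From (4) we obtain

$$\begin{gathered}2b=\Big(\rho\ell\cos\varphi,\ \rho\ell\sin\varphi,\ \frac\rho S\,q(C)\Big),\qquad \frac\rho S=\frac{(1+r^2)^{-\nu/2}}{\sqrt{(1+\nu)Q}},\\ \ell=(\nu-3)C-3\nu,\qquad q(C)=(3-\nu)C^2+(1+3\nu)C+2\nu.\end{gathered} \tag{6}$$

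In particular, $\rho$, $|b|$ and $\|g\|$ are bounded uniformly in $\nu$.

**Lemma 1.** *For all sufficiently small $\nu>0$ we have $G\le0$ on $\Sigma\times\Sigma$. Moreover, with $H=H(\nu)$,*

$$b_3\ge H^{-1}(1+r)^{-\nu},\qquad |b|+\|g\|^2\le Hb_3. \tag{7}$$

*Proof.* We have $q(-\nu)=\nu(1-\nu^2)>0$ and $q'(-\nu)=(1-\nu)(1-2\nu)\ge0$. Hence $q$ is bounded away from zero on $[-\nu,1]$. Since $\rho$ and $m$ do not exceed $(1+r^2)^{-\nu/2}$, (7) follows from (5) and (6).

We prove the inequality $G\le0$ in four steps. Quantities belonging to the second point carry a tilde.

*Step 1: reduction to one meridian.* Let $c=\cos(\varphi-\tilde\varphi)$. By (5),

$$\operatorname{tr}g\tilde g^*=\rho\tilde\rho\,(C\tilde Cc+S\tilde S)+m\tilde m\,(P\tilde Pc^2+S\tilde Sc+C+\tilde C).$$

Together with (6) and $m=\rho\sqrt{N/P}$, this shows that for fixed $r,\tilde r>0$

$$\frac1{\rho\tilde\rho}\frac{\partial G}{\partial c}=(3-\nu)(C+\tilde C)+6\nu-2C\tilde C-2\sqrt{N\tilde NQ\tilde Q}-4c\sqrt{N\tilde NP\tilde P}.$$

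The first three terms add up to $N(2\tilde P+\tilde Q)+\tilde N(2P+Q)$. As $c\le1$, the right-hand side is at least

$$2\Big(\sqrt{N\tilde P}-\sqrt{\tilde NP}\Big)^2+\Big(\sqrt{N\tilde Q}-\sqrt{\tilde NQ}\Big)^2\ge0.$$

So $G$ is largest at $c=1$, and we may take $\varphi=\tilde\varphi=0$.

*Step 2: an integral formula.* On this meridian we omit the zero coordinates. Thus $T=(C,S)$ and $g=(\rho C,\rho S,mC,mS,m)$. Put $A=\partial g/\rho$, $B=2\partial b/\rho$ and $u=\sqrt{P/Q}$. By (4),

$$A=\Big(C^2-\beta NP,\ \ uC(Q+\beta N),\ \ -\sqrt{NP}\,(C+\beta N),\ \ \sqrt{N/Q}\,(\beta NC-PQ),\ \ -\sqrt{NP}\Big),$$

$$B=\Big(C\ell+(3-\nu)\beta NP,\ \ u\big(\delta Cq(C)/Q-\beta Nq'(C)\big)\Big).$$

Write each increment in $G$ as an integral. For the points with radii $r_1<r_2$ this gives

$$G=\frac12\int_{r_1}^{r_2}\!\!\int_{r_1}^{r_2}J\,m\tilde m\,dr\,d\tilde r,\qquad J=(B,\tilde T)+(\tilde B,T)+2(A,\tilde A). \tag{8}$$

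The kernel $J$ vanishes on the diagonal. To see this, let $v_\tau$ be a directional derivative of the solution of (3) with respect to its initial point, so that $dv=(\nu+\frac12)v\,d\tau+v\,dW^0$. We compute the drift of $|DF(\zeta_\tau)v_\tau|^2$ in two ways. Differentiating $dF=b\,d\tau+g\,dW$ with respect to the initial point, we find that at $v=\zeta$ the drift equals

$$2(\partial F,\partial b)+\|\partial g\|^2=\tfrac12\rho^2J(r,r).$$

On the other hand, the process is $m^2|v_\tau|^2$, and (4) gives $\mathcal Lm^2=2(P-N)m^2$. So its drift is

$$|v|^2\big(\mathcal Lm^2+2\partial m^2+2(1+\nu)m^2\big)=2m^2|v|^2(1+\nu-P-N)=0.$$

By (4) we can introduce a parameter $\theta$ through $\sin^2\theta=\delta P/Q$ and $\cos^2\theta=\beta N/Q$. It increases from $0$ to $\pi/2$ as $r$ goes from $0$ to $\infty$, and

$$u=\frac{\sin\theta}{\sqrt\delta},\qquad Q=\frac2{1+u^2},\qquad S=uQ,\qquad \sqrt{N/Q}=\frac{\cos\theta}{\sqrt\beta},\qquad \sqrt{NP}=S\sqrt{N/Q}.$$

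Hence $J$ is a smooth function of $(\nu,\theta,\tilde\theta)$ on the closed box $[0,1/2]\times[0,\pi/2]^2$. It is symmetric and vanishes for $\theta=\tilde\theta$, so its first derivatives vanish there too. By Taylor's formula,

$$J^*=-J/(\theta-\tilde\theta)^2$$

extends continuously to the closed box.

*Step 3: the case $\nu=0$.* Now $u=\sin\theta$. With $w=\cos\theta$, the formulas of Step 2 become

$$(1+u^2)\,T=(w^2,\ 2u),$$

$$(1+u^2)^2B=-w^2\big(3-15u^2,\ \ u(12-7u^2-u^4)\big),$$

$$(1+u^2)^2A=\big(w^2(1-5u^2),\ \ 2uw^2(2-u^2),\ \ -3\sqrt2\,uw^3,\ \ \sqrt2\,w(1-4u^2+u^4),\ \ -\sqrt2\,uw(1+u^2)\big).$$

Put $a=u\tilde u$, $h=w\tilde w$ and $M=(1+u^2)^2(1+\tilde u^2)^2$. Then $a+h=\cos(\theta-\tilde\theta)$ and $u^2+\tilde u^2=1+a^2-h^2$. Multiplying out, we get

$$\begin{aligned}M\big[(B,\tilde T)+(\tilde B,T)\big]={}&-4a(1-a^2)(12-7a^2-a^4)+(6+16a+42a^2+46a^3+10a^5)h^2\\&-(12+18a+8a^3)h^4+2ah^6,\\[2pt] 2M(A,\tilde A)={}&-8(1-a-4a^2-a^3+a^4)h-8(1-2a-5a^2+a^3)h^2\\&+8(1+4a+a^2)h^3+(10+16a)h^4+4h^5.\end{aligned}$$

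The sum factors as $MJ=-2(1-a-h)\Psi$, where

$$\begin{aligned}\Psi={}&2a(1+a)(12-7a^2-a^4)+(4+24a+32a^2+14a^3+4a^4+2a^5)h\\&+(5+13a+4a^2-a^3+3a^4)h^2+(1-2a-2a^2-3a^3)h^3+(2+a-a^2)h^4+ah^5.\end{aligned}$$

For $a,h\in[0,1]$ the first term is at least $8a$ and the second is at least $4h$. The third is at least $12ah^2$, the fourth is at least $-7ah^2$, and the last two are nonnegative. Therefore $\Psi\ge4\cos(\theta-\tilde\theta)$, and

$$J^*(0,\theta,\tilde\theta)>0\qquad\text{whenever } |\theta-\tilde\theta|<\pi/2. \tag{9}$$

*Step 4: small positive $\nu$.* Let the two points have parameters $\theta_1<\theta_2$. Suppose first that $\theta_1\le\eta$ and $\theta_2\ge\pi/2-\eta$. For $\nu=0$ we have $2b_3=2\sqrt2$ at $\theta=0$, and $q=0$ at $\theta=\pi/2$. Also $\rho/S\le2$ for all $\nu$. So for all small $\eta$ and $\nu$ we have $2b_3\ge2$ at the first point and $2b_3\le1$ at the second. The other terms of $G$ are bounded, whence

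$$G\le H-\big(z|_{\theta=\pi/2-\eta}-z|_{\theta=\eta}\big)$$

with an absolute constant $H$. For $\nu=0$, $z\to\infty$ as $\theta\to\pi/2$. Fix $\eta$ so small that the right-hand side is negative for $\nu=0$. By continuity it is negative for all small $\nu$.

For every other pair, the square $[\theta_1,\theta_2]^2$ lies in the compact set $\{|\theta-\tilde\theta|\le\pi/2-\eta\}$. By (9) and continuity, $J^*>0$ on this set for all small $\nu$. Then (8) gives $G\le0$. The lemma is proved.

From now on $\nu>0$ is fixed as in Lemma 1. The exceptional trajectory is given by a perpetuity, of the kind studied in [12].

**Lemma 2.** *The affine flow of* (3) *a.s. has a trajectory $\zeta^*$, with a random initial point, such that $|\zeta^*_\tau|<\tau^{2/(3\nu)}$ for all large $\tau$.*

*Proof.* Let $Z_\tau=W^0_\tau+\nu\tau$. The flow is $\zeta_\tau=e^{Z_\tau}\big(\zeta_0+\int_0^\tau e^{-Z_s}d\bar W_s\big)$. Take the stationary trajectory

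$$\zeta^*_\tau=-e^{Z_\tau}\int_\tau^\infty e^{-Z_s}\,d\bar W_s .$$

The variable $I_n=\sup_{n\le\tau\le n+1}\big|\int_\tau^{n+1}e^{-Z_s}d\bar W_s\big|$ is $e^{-Z_n}$ times an independent copy of $I_0$, and $I_0$ has all moments. Hence

$$\mathbf EI_n^\alpha\le He^{-n\alpha(\nu-\alpha/2)}.$$

Since $2\nu\le1$, the sum $\sum I_n$ has finite moments of all orders $\alpha<2\nu$. By Hölder's inequality, so does $\sup_{\tau\le1}|\zeta_\tau^*|\le\sup_{\tau\le1}e^{Z_\tau}\sum I_n$. With $\alpha=7\nu/4$, stationarity gives

$$\mathbf P\Big\{\sup_{n\le\tau\le n+1}|\zeta^*_\tau|\ge n^{2/(3\nu)}\Big\}\le Hn^{-7/6}.$$

The Borel–Cantelli lemma completes the proof.

The next lemma uses Kirszbraun's theorem [13]: a 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space. Its use for monotone maps goes back to Minty [14].

**Lemma 3.** *Let $E_0\subset\Sigma$ be compact, and let $E_1$ be a closed ball disjoint from the closure of $\Sigma$. Give $(b,g)$ a constant value on $E_1$, and suppose that $G\le0$ on $E_0\times E_1$. Then for every $\epsilon>0$ the restriction of $(b,g)$ to $E=E_0\cup E_1$ has a $C^\infty$ extension to $R^3$, with bounded derivatives of all positive orders, such that $G(x,y)\le5\epsilon|x-y|^2$ for all $x,y$.*

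*Proof.* Near $E_1$ extend the fields as constants. Near $E_0$ let $\pi$ be the nearest point projection onto $\Sigma$, and put

$$b(x)=b(\pi x)-\Lambda(x-\pi x),\qquad g(x)=g(\pi x).$$

At a point of $E_0$ split a vector $v$ into its tangential part $v'$ and its normal part $v''$. By Lemma 1, $2(v',\partial_{v'}b)+\|\partial_{v'}g\|^2\le0$. Therefore, for large $\Lambda$,

$$2(v,\partial_vb)+\|\partial_vg\|^2\le H|v'||v''|-2\Lambda|v''|^2\le\epsilon|v|^2 .$$

The left-hand side is then at most $2\epsilon|v|^2$ in some $3\eta$-neighbourhood of $E$. Integration along segments gives

$$G(x,y)\le2\epsilon|x-y|^2 \tag{10}$$

when $x,y$ lie within $\eta$ of $E$ and $|x-y|\le\eta$. Since $G\le0$ on $E\times E$, uniform continuity gives (10) also for $|x-y|\ge\eta$, provided that $x$ and $y$ are close enough to $E$. So (10) holds for all pairs in a compact neighbourhood $V$ of $E$ on which $b$ is Lipschitz.

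Put $\hat b(x)=b(x)-2\epsilon x$. Choose $\lambda>0$ such that $\lambda|\hat b(x)-\hat b(y)|^2\le2\epsilon|x-y|^2$ on $V$. By (10), the map

$$x\mapsto\big(x+\lambda\hat b(x),\ \sqrt\lambda\,g(x)\big)$$

is 1-Lipschitz on $V$. Its Kirszbraun extension defines a Lipschitz pair $(\hat b,g)$ on $R^3$ for which $G\le0$. Adding $2\epsilon x$ back, we obtain a Lipschitz pair $f=(b,g)$ with $G\le4\epsilon|x-y|^2$. It is smooth in the interior of $V$.

By convexity, the mollifications $f_n$ of $f$ satisfy the same inequality, and their Lipschitz constants are bounded. Take a smooth $\chi$ equal to $1$ on $E$ and supported in the interior of $V$. Then $\chi(f-f_n)\to0$ in $C^1$. So $f_n+\chi(f-f_n)$ has the required properties for large $n$.

*Proof of Theorem* 1. It is enough to treat $d=3$, since further coordinates can be made to satisfy $dX^i=-X^idt$.

*Separating the root from the drop.* Let $\Sigma_\tau=F(\{|\zeta|\le\tau^{2/(3\nu)}\})$. By (7) there is $c_0>0$ such that $b_3\ge c_0\tau^{-2/3}$ on $\Sigma_{\tau+1}$ for all $\tau\ge1$. Put $D(\tau)=c_0\tau^{1/3}$. Then $D(\tau)\to\infty$, while $D'(\tau)\le b_3/3$ on $\Sigma_{\tau+1}$.

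At a point $y=D(\tau)e+y'$ assign the values $b(y)=D'(\tau)e$ and $g(y)=0$. For $x\in\Sigma_{\tau+1}$, (7) and the boundedness of $\Sigma$ give

$$\begin{aligned}G(x,y)&=2\big(x-y'-De,\ b(x)-D'e\big)+\|g(x)\|^2\\&\le b_3(x)\Big(-\tfrac43D+H(1+|y'|)\Big).\end{aligned}$$

Hence there are $c_1\in(0,1/4)$ and $\tau_0\ge1$ such that $G(x,y)\le0$ whenever $\tau\ge\tau_0$ and $|y'|\le2c_1D(\tau)$. We also take $\tau_0$ so large that $\sup_\Sigma|x|<D(\tau_0)/2$.

We claim that there is a smooth pair $(\bar b,\bar g)(\tau,x)$ on $[\tau_0,\infty)\times R^3$ such that, for each $\tau$:

(i) it equals $(b,g)$ on $\Sigma_\tau$;

(ii) it equals $(D'(\tau)e,0)$ on the ball $|x-D(\tau)e|\le c_1D(\tau)$;

(iii) it satisfies $G(x,y)\le\tau^{-2}|x-y|^2$ for all $x,y$.

Fix $\tau_1\ge\tau_0$. Apply Lemma 3 with $E_0=\Sigma_{\tau_1+1}$, with $E_1$ the ball of radius $2c_1D(\tau_1)$ about $D(\tau_1)e$, and with $\epsilon=\tau_1^{-2}/10$. To the resulting drift add $\chi(x)\big(D'(\tau)-D'(\tau_1)\big)e$, where $\chi$ is smooth, compactly supported, equal to $1$ on $E_1$ and equal to $0$ on $E_0$. This pair satisfies (i)–(iii) for $\tau$ near $\tau_1$.

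The three properties are preserved by convex combinations. A locally finite smooth partition of unity in $\tau$ therefore proves the claim. On bounded intervals of $\tau$, all $x$-derivatives of positive order are bounded.

*The escaping trajectory.* Consider, for $\tau\ge\tau_0$, the equation

$$dY_\tau=\big[\bar b(\tau,Y_\tau+D(\tau)e)-D'(\tau)e\big]d\tau+\bar g(\tau,Y_\tau+D(\tau)e)\,dW_\tau. \tag{11}$$

Its coefficients satisfy (iii) and vanish on the ball $|x|\le c_1D(\tau)$. Since their derivatives are bounded on bounded time intervals, it generates a flow of diffeomorphisms $Y_{s,\tau}$ of $R^3$ [4, Section 4.6].

Let $\zeta_\tau$ solve (3) from a fixed point at an integer time $s\ge\tau_0$. By (i), Itô's formula and uniqueness,

$$Y_{s,\tau}\big(F(\zeta_s)-D(s)e\big)=F(\zeta_\tau)-D(\tau)e \tag{12}$$

as long as $|\zeta_{\tau'}|<(\tau')^{2/(3\nu)}$ for all $\tau'\in[s,\tau]$. Both sides are continuous in $\zeta_s$, and the restriction defines an open set of initial points. So a.s. (12) holds for all such trajectories simultaneously.

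Apply this to $\zeta^*$. Let $s\ge\tau_0$ be the first integer from which the bound of Lemma 2 holds, and put

$$x^*=Y_{\tau_0,s}^{-1}\big(F(\zeta_s^*)-D(s)e\big).$$

Then a.s.

$$|Y_{\tau_0,\tau}(x^*)|>D(\tau)/2\qquad\text{for all }\tau\ge s. \tag{13}$$

*Change of time.* Put $\tau=\tau_0/(1-t)$ for $0\le t<1$. This multiplies the drift in (11) by $d\tau/dt\le\tau^2$ and the diffusion matrix by $(d\tau/dt)^{1/2}$. By (iii), the new coefficients $b^\circ(t,x)$, $g^\circ(t,x)$ satisfy $G\le|x-y|^2$.

Set $b^\circ=0$ and $g^\circ=0$ for $t\ge1$. For $t<1$ these coefficients vanish on the ball of radius $c_1D(\tau(t))$, which increases to infinity as $t\uparrow1$. So they are of class $C^\infty$ on all of $[0,\infty)\times R^3$. By [3], the corresponding equation has a global solution $\hat X_t^x$ for each fixed $x$. By (13), its flow carries $x^*$ to infinity as $t\uparrow1$.

Given $n$, choose a rational $t_1<1$ with $\tau(t_1)\ge s$ and $c_1D(\tau(t_1))>n$. By (13) and continuity, $|\hat X_{t_1}^x|>n$ for all rational $x$ near $x^*$. After time $t_1$ the coefficients vanish on the ball of radius $n$, so these solutions cannot enter its interior. Thus $|\hat X_t^x|\ge n$ for all $t\ge t_1$ and all rational $x$ near $x^*$.

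Finally put

$$R(t,x)=-x+e^{-t}b^\circ(t,e^tx),\qquad \sigma(t,x)=e^{-t}g^\circ(t,e^tx),$$

so that $X_t^x=e^{-t}\hat X_t^x$. Now (2) holds with $\kappa=1$ and $K=-1$. The process $e^t|X_t^x-X_t^y|^2$ is a nonnegative supermartingale and $X^0\equiv0$, which gives (a). The two limits in (b) and (c) were proved above. A dilation of $R^3$ preserves all these properties and makes $\mathbf P\{|x^*|<\varepsilon\}>1-\varepsilon$. The theorem is proved.

**3.** We now show that no such example exists for $d\le2$, or for $d=3$ with $\kappa>1$. The passage from a sphere to the ball is the idea of Li [5]. We include the short proof because we need it on an infinite time interval.

**Theorem 2.** *Let the coefficients of* (1) *be smooth, and let* (2) *hold with $\kappa\ge1$ and $\kappa>d-2$. Then* (1) *is strongly complete. If, moreover, $K\le0$ and $X_t^x\to0$ a.s. for each fixed $x$, then* (1) *is uniformly consistent.*

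*Proof.* Put $p=\kappa+1$. By Itô's formula, $e^{-pKt/2}|X_t^x-X_t^y|^p$ is a nonnegative supermartingale. Take $\alpha$ with $\max(1,d-1)<\alpha<p$. The maximal inequality gives

$$\mathbf E\sup_{t<t_0}|X_t^x-X_t^y|^\alpha\le H|x-y|^\alpha$$

for finite $t_0$, and also for $t_0=\infty$ if $K\le0$. Apply Kolmogorov's criterion on the sphere $|x|=r$, which has dimension $d-1<\alpha$. Almost surely the maps $x\mapsto X_t^x$, $t<t_0$, are uniformly equicontinuous on a fixed countable dense subset of this sphere.

A smooth equation generates a local flow of diffeomorphisms $\Phi_t$ [4, Section 4.7]. Its lifetime $\omega(x)>0$ is lower semicontinuous, and a trajectory with finite lifetime is unbounded. Let $\omega_r$ be the minimum of $\omega$ on the ball $|x|\le r$. For $t<\omega_r$ the map $\Phi_t$ is open, so

$$\sup_{|x|\le r}|\Phi_t(x)|=\sup_{|x|=r}|\Phi_t(x)|. \tag{14}$$

If $\omega_r$ were finite, equicontinuity would keep the right-hand side bounded up to time $\omega_r$. This is impossible, so $\omega_r=\infty$, and (1) is strongly complete.

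Under the additional hypotheses, equicontinuity on $[0,\infty)$ and convergence on the dense subset show that the right-hand side of (14) tends to zero. The theorem is proved.

For $\kappa=1$, Theorems 1 and 2 give the answer announced in Section 1.

**4. Example.** Uniform consistency can fail in $R^3$ even for polynomial coefficients that do not depend on time. As in Example 2 of [1], the gain is constant and the noise vanishes at the root. Let $\gamma\equiv1$, $f(x)=|x|^2+2x_3$, and

$$R(x)=-f(x)(x+2e)+\big(x_3-\tfrac12\big)x+\tfrac12x_3e,\qquad \sigma(x)=x_3I+x(x+e)^*.$$

For a unit vector $v$ put $a=(x+e,v)$. Then

$$2(v,\partial_vR)=-4a^2-2av_3-v_3^2-2f+2x_3-1,$$

$$\|\partial_v\sigma\|^2=2a^2+2av_3+v_3^2+2f-2x_3+1.$$

The sum is $-2a^2$. Integration along a segment gives

$$2\big(x-y,R(x)-R(y)\big)+\|\sigma(x)-\sigma(y)\|^2\le-\tfrac16|x-y|^4.$$

Since $R(0)=0$ and $\sigma(0)=0$, the process $|X_t^x|^2$ converges and $\int_0^\infty|X_t^x|^4dt<\infty$. So $X_t^x\to0$ a.s. for every $x$.

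On the sphere $\{f=0\}$ we have

$$(x+e)^*\sigma=0,\qquad 2(x+e,R)=2x_3-x_3^2=-\|\sigma\|^2.$$

Thus both the drift and the diffusion coefficient of $f(X_t)$ vanish there, and the equation restricts to a flow of diffeomorphisms of this sphere. Consequently

$$\sup_{f(x)=0}|X_t^x|=2\qquad\text{for all }t.$$

The motion on the sphere is the gradient Brownian flow (see [15]), viewed in a rotating frame in which one trajectory is at rest.

**Remark 1.** In $R^3$ the gain $\gamma\equiv1$ is critical, both in Theorem 1 and in the Example. With the same $R$ and $\sigma$ and any constant gain $\gamma<1$, condition (2) holds with $\kappa=1/\gamma>1$ and $K\le0$. Each fixed solution still tends to zero, so Theorem 2 gives uniform consistency.

**Remark 2.** The proof of Theorem 1 needs the dependence on time in order to move the drop. We do not know whether every smooth time-independent equation in $R^3$ satisfying (2) with $\kappa=1$ is strongly complete. By Theorem 1, a proof would have to use time-homogeneity and could not rest on (2) and smoothness alone.

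## References

[1] MELNIKOV, A.V., and A.E. RODKINA: Consistent statistical estimation in semimartingale models of stochastic approximation. - Ann. Acad. Sci. Fenn. Ser. A I Math. 17, 1992, 85–91.

[2] LAZRIEVA, N., T. SHARIA, and T. TORONJADZE: Semimartingale stochastic approximation procedure and recursive estimation. - arXiv:0705.1794.

[3] KRYLOV, N.V., and B.L. ROZOVSKII: Stochastic evolution equations. - J. Soviet Math. 16, 1981, 1233–1277.

[4] KUNITA, H.: Stochastic flows and stochastic differential equations. - Cambridge University Press, Cambridge, 1990.

[5] LI, X.-M.: Strong $p$-completeness of stochastic differential equations and the existence of smooth flows on noncompact manifolds. - Probab. Theory Related Fields 100, 1994, 485–511.

[6] SCHEUTZOW, M., and S. SCHULZE: Strong completeness and semi-flows for stochastic differential equations with monotone drift. - J. Math. Anal. Appl. 446, 2017, 1555–1570.

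[7] COX, S., M. HUTZENTHALER, and A. JENTZEN: Local Lipschitz continuity in the initial value and strong completeness for nonlinear stochastic differential equations. - arXiv:1309.5595.

[8] HUDDE, A., M. HUTZENTHALER, and S. MAZZONETTO: A stochastic Gronwall inequality and applications to moments, strong completeness, strong local Lipschitz continuity, and perturbations. - arXiv:1903.08727.

[9] LI, X.-M., and M. SCHEUTZOW: Lack of strong completeness for stochastic flows. - Ann. Probab. 39, 2011, 1407–1421.

[10] CHEMNITZ, D., M. ENGEL, and M. SCHEUTZOW: Stochastic flows with strong shear. Part I: Strong completeness and set attractors. - arXiv:2610.06321.

[11] HAMILTON, R.S.: The Ricci flow on surfaces. - Contemp. Math. 71, 1988, 237–262.

[12] DUFRESNE, D.: The distribution of a perpetuity, with applications to risk theory and pension funding. - Scand. Actuar. J., 1990, 39–79.

[13] KIRSZBRAUN, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. - Fund. Math. 22, 1934, 77–108.

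[14] MINTY, G.J.: Monotone (nonlinear) operators in Hilbert space. - Duke Math. J. 29, 1962, 341–346.

[15] BAXENDALE, P.H.: Asymptotic behaviour of stochastic flows of diffeomorphisms: two case studies. - Probab. Theory Related Fields 73, 1986, 51–85.
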